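# The Price of Local Consistency in Federated Learning: Inertial Steps Pay Off in Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), heterogeneous data pull the clients' models apart between communications. FedMIM counters this with inertial terms built from the last $J$ global increments, and was proposed as a way to improve local consistency at no cost. We determine what consistency costs in communication rounds, and what each inertial step saves. Consider smooth strongly convex problems with condition number $\kappa$, and let $\tau$ be the time constant of convergence, anywhere between the accelerated order $\sqrt\kappa$ and the gradient-descent order $\kappa$. We prove that the smallest worst-case mean-square spread of the local models has order $(\sqrt\kappa/\tau)^{2\lceil J/2\rceil+2}$. Thus a second inertial step gains nothing in order, a third improves the exponent, a fourth again gains nothing, and so on. The optimal weights are explicit and have both signs. With nonnegative weights the exponent stays at its one-step value for every $J$. The matching lower bound is not visible on quadratics, and we obtain it by constructing a strongly convex loss on which the iterates keep oscillating.

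## I. Introduction

Federated learning trains one model on data held by many clients. In each round the clients take several gradient steps from the current global model, and a server averages the results [1]. When the local losses differ, the local models separate, and the limit of their average generally misses the global optimum [2], [3].

Liu *et al.* [4] measure this *local inconsistency* by the variance of the models that the server averages. Their algorithm FedMIM (Algorithm 1) uses the last $J$ global increments twice: weights $\alpha_j$ move the local iterate, and weights $\beta_j$ move the point at which the gradient is evaluated. They describe the resulting consistency as free, and their ablation favors two inertial steps over one. However, their convergence bound does not improve with $J$.

There is an obvious way to make local models agree, which is to shrink the local gradient step. This slows training, and inertia recovers part of the lost speed. Consistency should therefore be compared at equal speed, which leads to our question.

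> *At a prescribed convergence speed, how consistent can the local models of FedMIM be, and how does the answer depend on $J$?*

We answer this question for full participation and exact gradients. Suppose the distance to the optimum must decay like $e^{-t/\tau}$, where $\sqrt\kappa\lesssim\tau\le\kappa$. With smoothness $L$ and heterogeneity $G$, the optimal worst-case inconsistency is

$$\Theta\!\left(\frac{G^2}{L^2}\Big(\frac{\sqrt\kappa}{\tau}\Big)^{2\lceil J/2\rceil+2}\right).\tag{1}$$

Nesterov's method [5] with a reduced step and one local update gives the exponent $4$. We know of no earlier result that improves this exponent for FedMIM, or that bounds what more memory can achieve.

---

**Algorithm 1** FedMIM [4], with full participation and exact gradients

**Input:** $\mathbf x_0$, weights $\alpha_1,\dots,\alpha_J$ and $\beta_1,\dots,\beta_J$, local step $\gamma$. Set $\mathbf v_t=0$ for $t<0$.

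For $t=0,1,2,\dots$:

1. Form $\mathbf a_t=\frac1K\sum_j\alpha_j\mathbf v_{t-j}$ and $\mathbf b_t=\frac1K\sum_j\beta_j\mathbf v_{t-j}$.
2. Each client $i$ sets $\mathbf x_{i,0}^t=\mathbf x_t$ and, for $k=0,\dots,K-1$, computes
$$\mathbf y_{i,k}^t=\mathbf x_{i,k}^t+\mathbf b_t,\qquad \mathbf x_{i,k+1}^t=\mathbf x_{i,k}^t+\mathbf a_t-\gamma\nabla f_i(\mathbf y_{i,k}^t).$$
3. The server sets $\mathbf x_{t+1}=\frac1N\sum_i\mathbf x_{i,K}^t$ and $\mathbf v_t=\mathbf x_{t+1}-\mathbf x_t$.

---

**Contribution.** Our results have three parts.

- We give explicit weights that attain (1) for any number of local steps, on general smooth convex clients with a strongly convex average.
- We prove the matching lower bound for all inertial weights and all bounded look-ahead weights, apart from one degenerate value of $\beta_1$.
- We show that nonnegative inertial weights, as used in [4], never improve on the one-step exponent.

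## II. Related Work

The closest work falls into three groups.

**Client drift and consistency.** Karimireddy *et al.* [2] correct drift with client-specific control variates. Charles and Konečný [3] describe the trade-off between speed and accuracy for local updates on quadratics, and Wang [6] studies the resulting fixed-point error further. Sun and Tao [7] survey notions of consistency in FL. None of these works optimizes over multi-step inertia.

**Global / local momentum.** FedCM [8] places one global momentum term in the local loop, and FedACG [9] uses a global look-ahead. Cheng *et al.* [10] analyze client-level momentum without a heterogeneity bound, using separate local and global learning rates. Multi-step inertia with two families of weights appears in Liang *et al.* [11]. Li *et al.* [12] bring multi-step inertia to federated ADMM and prove convergence for the one-step variant. Our upper bound builds on Nesterov's potential argument [5], and treats displaced gradient evaluations in the manner of Devolder *et al.* [13].

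**Limits of time-invariant methods.** Lessard *et al.* [14] and Goujaud *et al.* [15] show that momentum tuned for quadratics can cycle on other strongly convex functions. Trade-offs between speed and random gradient noise are studied in [16], [17]. Our lower bound uses the interpolation theorem of Taylor *et al.* [18] and the rotating trajectories of [15]. The idea of balancing one frequency against another comes from phase limitations of Zames–Falb multipliers [19], [20]. Here we use it to locate the characteristic roots of every fast FedMIM method.

## III. FedMIM with Resonant Weights

We first define speed and consistency, and then give the weights.

### A. Problem Setup

There are $N$ clients, and the objective is

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1N\sum_{i=1}^N f_i(\mathbf x),$$

with minimizer $\mathbf x_*$ and minimum $f_*$. In the notation of [4], the local step is $\gamma=(1-\sum_j\alpha_j)\eta_l$. We use the inconsistency measure of [4] and its long-run average:

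$$\mathcal C_t=\frac1N\sum_{i=1}^N\|\mathbf x_{i,K}^t-\mathbf x_{t+1}\|^2,\qquad \overline{\mathcal C}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathcal C_t.$$

Fix $0<\mu<L$. A parameter choice has **time constant $\tau$** if there is a finite $C_0$ with the following property. In every dimension, whenever all clients hold the same $L$-smooth, $\mu$-strongly convex loss,

$$\|\mathbf x_t-\mathbf x_*\|\le C_0e^{-t/\tau}\|\mathbf x_0-\mathbf x_*\|\qquad(t\ge0).$$

The constant $C_0$ may depend on all the parameters, but not on the loss, the dimension or $\mathbf x_0$.

**Notations.** We write

$$\kappa=L/\mu,\qquad w=\sqrt\kappa/\tau,\qquad m=\lceil J/2\rceil,$$

and $\alpha(z)=\sum_j\alpha_jz^j$, $\beta(z)=\sum_j\beta_jz^j$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $J$ in the upper bound. In the lower bound they depend only on $J$, $K$ and a bound $\rho$ on $\sum_j|\beta_j|$.

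### B. Resonant Weights

Let $M\ge1$ be a constant to be chosen. Put $\sigma=16/\tau$, $\eta=16\sigma^2/\mu$ and $\Omega_j=jMw$, and define

$$\Pi(s)=\prod_{j=1}^{m-1}\Big(1+\frac{s^2}{\Omega_j}\Big),\qquad P(s)=(s+\sigma)^2\Pi(s)-\sigma^2.$$

The parameters are given by

$$(1-z)(1-\alpha(z))=\frac{P(1-z)}{P(1)},\qquad \beta(z)=Kz,\qquad K\gamma=\frac{\eta}{P(1)}.\tag{2}$$

Since $P(0)=0$, this defines a polynomial $\alpha$ of degree $2m-1\le J$. It satisfies $1-\sum_j\alpha_j=2\sigma/P(1)>0$, as [4] requires. The look-ahead is the previous global increment. As $w\to0$, we have $\alpha_j\to(-1)^{j+1}\binom{2m-1}{j}$.

Informally, the factor $(s+\sigma)^2$ is Nesterov's method with step $\eta\asymp w^2/L$. Each factor of $\Pi$ passes the gradient through a lightly damped oscillator. This reduces the local step by a factor of order $w$ and, to first order, adds no delay. A moving average would also reduce the step, but its delay would destroy acceleration. An oscillator needs two memory slots, which is why the steps come in pairs.

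## IV. Convergence Analysis

We use the following assumptions.

**Assumption 1.** Every $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The average $f$ is $\mu$-strongly convex.

**Assumption 3.** There are $G\ge0$ and $B\ge1$ such that, for all $\mathbf x$,
$$\frac1N\sum_i\|\nabla f_i(\mathbf x)\|^2\le G^2+B^2\|\nabla f(\mathbf x)\|^2.$$

Smoothness and Assumption 3 are as in [4]. We add convexity because the question concerns accelerated rates. All proofs are in the Appendix.

**Theorem IV.1.** *For every $J\ge1$ there are constants $M$ and $C$ such that the following holds. Let Assumptions 1–3 hold, let $K\ge1$, and let $CB\sqrt\kappa\le\tau\le\kappa$. Then the parameters (2) have time constant $\tau$, and*

$$\overline{\mathcal C}\lesssim\frac{G^2}{L^2}\,w^{2m+2}.$$

*Moreover, for all $t\ge0$,*

$$f(\mathbf x_t)-f_*\lesssim\kappa^{m+1}\Big(L\|\mathbf x_0-\mathbf x_*\|^2+\frac{G^2}L\Big)e^{-2t/\tau}+\tau\,\frac{G^2}L\,w^{2m+2}.$$

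**Remark IV.1.** Take $\tau=\kappa^{1/2+\epsilon}$ with $0<\epsilon\le1/2$ and $\kappa$ large. The last term is then $\kappa^{1/2-(2m+1)\epsilon}G^2/L$. A constant number of inertial steps therefore reaches any prescribed inverse-polynomial accuracy in $\widetilde O(\kappa^{1/2+\epsilon})$ rounds, with plain averaging and no control variates.

**Theorem IV.2.** *Fix $J\ge1$, $K\ge1$ and $\rho\ge0$. Let $\kappa$ be sufficiently large in terms of these, and let $\sqrt\kappa\le\tau\le\kappa$. Take any real $\alpha_j$, any $0<\gamma\le1/L$, and any $\beta_j$ with $\sum_j|\beta_j|\le\rho$ and $\beta_1\ne-K$. Suppose that these parameters have time constant $\tau$. For every $G>0$ there are two-client problems satisfying Assumptions 1–3 with $B=1$ for which the following hold.*

*(a) On one problem, $\mathcal C_t\gtrsim w^{2m+2}G^2/L^2$ in every round.*

*(b) If $K\ge2$, then on another problem FedMIM has a fixed point with excess loss $\gtrsim w^{2m+2}G^2/L$.*

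*(c) If all $\alpha_j\ge0$, both bounds hold with $w^4$ in place of $w^{2m+2}$.*

**Remark IV.2.** The parameters (2) are covered by Theorem IV.2 when $\rho\ge K$, so the two theorems prove (1). In particular, at the accelerated speed $\tau=O(\sqrt\kappa)$, no fixed $J$ brings the inconsistency below a constant multiple of $G^2/L^2$. In this sense consistency is not free. For the excess loss, our two bounds differ by a factor $\tau$.

**Remark IV.3.** The lower bound concerns the plain averaging of Algorithm 1. Methods with control variates lie outside it. So do methods that take tiny local steps and amplify their average at the server, whose spread before amplification can be arbitrarily small.

## V. Selection of Multi-Steps

We report no experiments. Table I lists the exponents that the theorems give.

**Table I.** Optimal exponent of $w$ in the worst-case inconsistency.

| $J$ | 1 | 2 | 3 | 4 | 5 | 6 |
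|---|---|---|---|---|---|---|
| Nonnegative $\alpha_j$ | 4 | 4 | 4 | 4 | 4 | 4 |
| Arbitrary $\alpha_j$ | 4 | 4 | 6 | 6 | 8 | 8 |

The first gain in order needs three steps and a negative weight. For small $w$, the choice (2) is then close to $(3,-3,1)$. This does not contradict the gain from $J=2$ observed on neural networks in [4], since our result concerns worst-case orders on convex problems.

Tuning on quadratics would suggest a different table. Let $K=1$, $r=e^{-1/\tau}$ and $\beta_1=\dots=\beta_{m-1}=-1$, with the other $\beta_j$ zero. At curvature $h$ the characteristic polynomial is $(1-z)(1-\alpha(z))+\gamma hz^m$. With the Chebyshev polynomial $T_m$, choose $\alpha$ and $\gamma$ so that it equals

$$2(\ell rz)^m\left[T_m\Big(1+\frac{(1-rz)^2}{2\ell rz}\Big)+\frac{2h-L-\mu}{L-\mu}\right].$$

Here $\ell\asymp w^2$ is fixed by requiring the bracket to vanish at $z=1$, $h=0$. For small $w$ and $h\in[\mu,L]$, every zero has the argument of $T_m$ in $[-1,1]$, and hence has $|z|=1/r$. A small change in $\beta_1$ ensures $\beta_1\neq-K$ and leaves a time constant of at most $2\tau$ on quadratics.

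This method has $\gamma L\asymp w^{2m}$, which corresponds to the exponent $4m$. For $J\ge3$ and small $w$, Theorem IV.2 shows that its speed cannot extend to general strongly convex losses.

## VI. Conclusion

We determined the price of local consistency in FedMIM for all speeds between acceleration and gradient descent. The optimal exponent is $2\lceil J/2\rceil+2$, and it falls to $4$ when the inertial weights are nonnegative. The constants in our lower bound depend on $K$, and we have not treated stochastic gradients, partial participation or non-convex losses.

## Appendix

### A. Preliminary Lemmas

**Lemma 1** ([18, Theorem 4]). *Take finitely many triples $(\mathbf y_s,\mathbf g_s,\phi_s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and put $\tilde{\mathbf g}_s=\mathbf g_s-\mu\mathbf y_s$. Suppose that for all $s,s'$,*

$$I(s,s'):=\phi_s-\phi_{s'}-\langle\tilde{\mathbf g}_{s'},\mathbf y_s-\mathbf y_{s'}\rangle-\frac{\|\tilde{\mathbf g}_s-\tilde{\mathbf g}_{s'}\|^2}{2(L-\mu)}\ge0.$$

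*Then some $L$-smooth, $\mu$-strongly convex $f$ satisfies $\nabla f(\mathbf y_s)=\mathbf g_s$ for all $s$.*

**Lemma 2.** *Let $\phi$ be convex and $L$-smooth, and let $d(\mathbf x)=\phi(\mathbf x)-\phi(\mathbf y)-\langle\nabla\phi(\mathbf y),\mathbf x-\mathbf y\rangle$. Then $\|\nabla\phi(\mathbf x)-\nabla\phi(\mathbf y)\|^2\le2Ld(\mathbf x)$. If $\mathbf y=\mathbf x+\lambda(\mathbf x-\mathbf x')+\mathbf e$ with $0\le\lambda\le1$, then*

$$d(\mathbf x)-d(\mathbf x')\le-\tfrac13\big(d(\mathbf x)+d(\mathbf x')\big)+L\|\mathbf e\|^2.$$

*Proof.* The first claim is [5, Theorem 2.1.5]. For the second, $(1+\lambda)\mathbf x=\lambda\mathbf x'+(\mathbf y-\mathbf e)$, so convexity and smoothness give $(1+\lambda)d(\mathbf x)\le\lambda d(\mathbf x')+\frac L2\|\mathbf e\|^2$. Equivalently,

$$(1+2\lambda)\big(d(\mathbf x)-d(\mathbf x')\big)+d(\mathbf x)+d(\mathbf x')\le L\|\mathbf e\|^2.$$

Divide by $1+2\lambda\in[1,3]$. ∎

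### B. Key Lemmas for the Upper Bound

Use the parameters (2), and translate so that $\mathbf x_*=0$. Assume that $Bw$ is small in terms of $J$ and $M$. The hidden constants in this subsection do not depend on $M$. Since $\tau\le\kappa$ and $P(1)\ge\Pi(1)\ge1$,

$$\sigma\le16w^2,\qquad \eta L=4096w^2,\qquad K\gamma\le\eta.\tag{3}$$

Let $\Delta$ be the backward difference in $t$. We repeatedly use $2\langle\Delta\mathbf p,\mathbf p\rangle=\Delta\|\mathbf p\|^2+\|\Delta\mathbf p\|^2$.

Here and in Appendix D, quantities from the round that *produces* $\mathbf x_t$ carry the index $t\ge1$. Let $\mathbf y_{i,k}$ and $\mathbf g_{i,k}$ be that round's query points and gradients, and let $\operatorname{avg}$ be the mean over $(i,k)$. Let $\bar d$ be the mean of the functions $d$ in Lemma 2 for the pairs $(f_i,\mathbf y_{i,k})$. Define

$$\mathbf g_t=\operatorname{avg}\mathbf g_{i,k},\qquad \hat{\mathbf g}_t=\mathbf g_t-\tfrac\mu{16}\mathbf x_t,\qquad \Gamma_t=\operatorname{avg}\|\mathbf g_{i,k}\|^2,$$

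$$Y_t=f(\mathbf x_t)-f_*-\tfrac\mu{32}\|\mathbf x_t\|^2,\qquad W_t=\bar d(\mathbf x_{t-1})+\bar d(\mathbf x_t),$$

$$Z_t=\sigma Y_t+\eta\|\hat{\mathbf g}_t\|^2+W_t,\qquad \Psi=L(K\gamma G)^2.$$

Strong convexity gives $Y_t\ge\frac{15}{16}(f(\mathbf x_t)-f_*)\ge\frac{15\mu}{32}\|\mathbf x_t\|^2$.

**Lemma 3.** *We have $W_t\ge\frac\mu4\|\Delta\mathbf x_t\|^2$ and*

$$\|\hat{\mathbf g}_t\|^2\lesssim L(Y_t+W_t),\qquad \|\Delta\hat{\mathbf g}_t\|^2\lesssim L(W_t+W_{t-1}),\qquad \Gamma_t\lesssim G^2+\frac{B^2Z_t}\eta,\tag{4}$$

*where the middle bound is for $t\ge2$. Furthermore,*

$$\big(\Delta+\tfrac\sigma2\big)Y_t\le\langle\hat{\mathbf g}_t,(\Delta+\sigma)\mathbf x_t\rangle-\tfrac18W_t+O\big(L\|\Delta^2\mathbf x_t\|^2+B^2w^2Z_t+\Psi\big).\tag{5}$$

*Proof.* The function $\bar d(\mathbf x)$ equals $f(\mathbf x)-\langle\mathbf g_t,\mathbf x\rangle$ plus a constant. It is nonnegative and $\mu$-strongly convex. Comparing with its value at the midpoint of $\mathbf x_{t-1}$ and $\mathbf x_t$ gives the bound on $W_t$.

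By Lemma 2, $\operatorname{avg}\|\mathbf g_{i,k}-\nabla f_i(\mathbf x)\|^2\le2LW_t$ for $\mathbf x\in\{\mathbf x_{t-1},\mathbf x_t\}$. Together with $\|\nabla f\|^2\le2L(f-f_*)$, this gives the first bound in (4). Comparing $\mathbf g_t$ and $\mathbf g_{t-1}$ with $\nabla f(\mathbf x_{t-1})$ gives the second. Assumption 3 gives

$$\Gamma_t\lesssim G^2+B^2\big(\|\hat{\mathbf g}_t\|^2+\mu Y_t+LW_t\big).$$

The third bound follows because $\mu\le L\sigma$ and $L\le1/\eta$.

Unrolling the local loop with $\beta(z)=Kz$ yields

$$\mathbf y_{i,k}=\mathbf x_t+\tfrac kK\Delta\mathbf x_t+\mathbf e_{i,k},\qquad \mathbf e_{i,k}=-\Delta^2\mathbf x_t-\gamma\sum_{j<k}(\mathbf g_{i,j}-\mathbf g_t).$$

Hence $L\operatorname{avg}\|\mathbf e_{i,k}\|^2\le2L\|\Delta^2\mathbf x_t\|^2+2L(K\gamma)^2\Gamma_t$. By (3) and (4), this is within the error term of (5).

Next,

$$\Delta f(\mathbf x_t)=\langle\mathbf g_t,\Delta\mathbf x_t\rangle+\bar d(\mathbf x_t)-\bar d(\mathbf x_{t-1}),\qquad f(\mathbf x_t)-f_*\le\langle\mathbf g_t,\mathbf x_t\rangle+W_t.$$

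Apply Lemma 2 with $\lambda=k/K$. For $\sigma\le1/12$ we obtain

$$(\Delta+\sigma)\big(f(\mathbf x_t)-f_*\big)\le\langle\mathbf g_t,(\Delta+\sigma)\mathbf x_t\rangle-\tfrac14W_t+L\operatorname{avg}\|\mathbf e_{i,k}\|^2.$$

Replacing $f-f_*$ by $Y$ and $\mathbf g$ by $\hat{\mathbf g}$ adds $\frac\mu{32}\|\Delta\mathbf x_t\|^2+\frac{\sigma\mu}{32}\|\mathbf x_t\|^2$ to the right side. This is at most $\frac18W_t+\frac\sigma{15}Y_t$, which proves (5). ∎

We now split the global motion into one slow mode and $m-1$ oscillators. Put $\Pi_j(s)=\Pi(s)/(s^2+\Omega_j)$ and $\mathbf x_t=\mathbf x_0$ for $t<0$. Suppressing the time index, define

$$\mathbf u=-\eta^{-1}(\Delta+\sigma)\Pi(\Delta)\mathbf x,\qquad \mathbf q_j=-\eta^{-1}(\Delta+\sigma)^2\Pi_j(\Delta)\mathbf x,$$

$$E_j=\|\Delta\mathbf q_j\|^2+\Omega_j\|\mathbf q_j\|^2,\qquad R_j=\|\Delta^2\mathbf q_j\|^2+\Omega_j\|\Delta\mathbf q_j\|^2,\qquad R=\sum_jR_j.$$

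**Lemma 4.** *There are numbers $c_0\in[\frac12,1]$ and $c_j=O(1)$ such that*

$$(\Delta+\sigma)\mathbf x=-\eta c_0\mathbf u+\eta\sum_{j=1}^{m-1}c_j(\Delta-\sigma)\mathbf q_j.\tag{6}$$

*In addition, $L\|\Delta^2\mathbf x\|^2\lesssim w^2(Z+\eta R)$, and*

$$\langle\hat{\mathbf g},\mathbf u\rangle\ge\tfrac12(\Delta+\sigma)\|\mathbf u\|^2+\tfrac14\|\hat{\mathbf g}\|^2,\qquad \langle\hat{\mathbf g},\Delta\mathbf q_j\rangle=\tfrac12\Delta E_j+\tfrac12R_j,\tag{7}$$

$$E_j+|\langle\hat{\mathbf g},\mathbf q_j\rangle|\lesssim\frac{\|\hat{\mathbf g}\|^2+R}{Mw},\tag{8}$$

$$\Big(\Delta+\frac{Mw}3\Big)R_t\lesssim\frac L{Mw}(W_t+W_{t-1})\qquad(t\ge2).\tag{9}$$

*Proof.* Averaging the local updates and using (2) gives $P(\Delta)\mathbf x=-\eta\mathbf g$. Since $\sigma^2=\eta\mu/16$,

$$\hat{\mathbf g}=-\eta^{-1}(\Delta+\sigma)^2\Pi(\Delta)\mathbf x=(\Delta+\sigma)\mathbf u=(\Delta^2+\Omega_j)\mathbf q_j.\tag{10}$$

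Let $b_j=(-1)^{j-1}\binom{m-1}j$, $c_j=b_j\Omega_j/(\Omega_j+\sigma^2)$ and $c_0=1/\Pi(\sigma)$. Partial fractions give

$$\frac1{(s+\sigma)\Pi(s)}=\frac{c_0}{s+\sigma}-\sum_jc_j\frac{s-\sigma}{s^2+\Omega_j},\qquad \frac1{\Pi(s)}=1-\sum_jb_j\frac{s^2}{s^2+\Omega_j}.$$

Multiply both identities by $(s+\sigma)^2\Pi(s)$, set $s=\Delta$, and apply them to $\mathbf x$. The first becomes (6). The second becomes

$$\Delta^2\mathbf x=-\eta\Big(\hat{\mathbf g}-\sum_jb_j\Delta^2\mathbf q_j\Big)-2\sigma\Delta\mathbf x-\sigma^2\mathbf x.$$

This gives the bound on $L\|\Delta^2\mathbf x\|^2$, because $\eta L\asymp\kappa\sigma^2\asymp w^2$.

Relations (7) follow from (10), the difference identity, and $\|\hat{\mathbf g}\|^2\le2\|\Delta\mathbf u\|^2+2\sigma\|\mathbf u\|^2$. Bound (8) follows from $\Omega_j\mathbf q_j=\hat{\mathbf g}-\Delta^2\mathbf q_j$.

Finally, let $\mathbf r=\Delta^2\mathbf q_j+\mathrm i\sqrt{\Omega_j}\,\Delta\mathbf q_j$, so that $\|\mathbf r\|^2=R_j$. By (10), $(1-\mathrm i\sqrt{\Omega_j})\mathbf r_t=\mathbf r_{t-1}+\Delta\hat{\mathbf g}_t$. Young's inequality gives

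$$(1+\Omega_j)R_{j,t}\le(1+\Omega_j/2)R_{j,t-1}+(1+2/\Omega_j)\|\Delta\hat{\mathbf g}_t\|^2.$$

Divide by $1+\Omega_j/2$, use $\Omega_j/(2+\Omega_j)\ge Mw/3$ and (4), and sum over $j$. This proves (9). ∎

### C. Key Lemmas for the Lower Bound

Assume the hypotheses of Theorem IV.2, and put $n=J+1$. Run Algorithm 1 in $\mathbb C$ with every gradient replaced by $hy$, where $h\in\mathbb C$. Successive local increments then have ratio $1-\gamma h$. Put $u=K\gamma h$ and $\psi(u)=\frac1K\sum_{k<K}(1-u/K)^k$. With $z$ acting as the backward shift, the global iterates obey $p(z,u)x_{t+1}=0$, where

$$p(z,u)=(1-z)\big(1-\psi(u)\alpha(z)\big)+u\psi(u)\Big(z+\frac{(1-z)\beta(z)}K\Big).\tag{11}$$

For $h\in[\mu,L]$ we have $p(1,u)>0$, and a run started at rest satisfies

$$\sum_{t\ge0}x_tz^t=\frac{x_0}{1-z}\Big(1-\frac{z\,p(1,u)}{p(z,u)}\Big).$$

Since $p(0,u)=1$, every zero of $p(\cdot,u)$ is a pole of this function. The time constant therefore implies

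$$p(z,K\gamma h)\ne0\qquad\text{for }|z|<e^{1/\tau},\ h\in[\mu,L].\tag{12}$$

Let $u_0=K\gamma\mu$, and write $p(z,u_0)=\prod_{j=1}^n(1-\zeta_jz)$ with $|\zeta_j|\le e^{-1/\tau}$. The quantity to bound from below is

$$Q:=p(1,u_0)=1-(1-\gamma\mu)^K=\prod_j(1-\zeta_j).$$

In this subsection we assume $Q\le1/2$. Then $Q\le u_0\le2Q$, so $\psi(u_0)\in[\frac12,1]$.

**Lemma 5.** *There are numbers $\lambda_1,\dots,\lambda_n$, closed under conjugation, such that*

$$|\lambda_1|\le\dots\le|\lambda_n|\le1,\qquad \operatorname{Re}\lambda_j\ge1/\tau,\qquad Q\asymp\prod_j|\lambda_j|.$$

*For all $\omega\ge0$ below a positive constant, there is a continuous complex $h(\omega)\notin[\mu,L]$ for which $x_t=e^{\mathrm i\omega t}$ solves the recursion. It satisfies $K\gamma h(\omega)=O(\omega)$ and*

$$F(\omega):=1-\frac{h(\omega)}\mu=(1+O(\omega))\prod_{j=1}^n\Big(1+\frac{\mathrm i\omega}{\lambda_j}\Big).\tag{13}$$

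*Proof.* The coefficients of $p(\cdot,u_0)$ are at most $2^n$ in modulus. By (11), the $\alpha_j$ are bounded, and hence so are all coefficients of $p(z,u)$. Also $p(1,0)=0$ and $\partial_up(1,0)=1$. The implicit function theorem gives an analytic solution $u(z)=O(|z-1|)$ of $p(z,u)=0$ on a disc of constant radius about $1$.

Write $0=p(z,u_0)+(u(z)-u_0)e(z)$, where $e$ is the divided difference of $p$ in $u$. Then $e(z)=Q/u_0+O(|z-1|)$, so

$$1-\frac{u(z)}{u_0}=(1+O(|z-1|))\prod_j\frac{1-\zeta_jz}{1-\zeta_j}.$$

Set $h(\omega)=u(e^{-\mathrm i\omega})/(K\gamma)$, which avoids $[\mu,L]$ by (12).

If $\zeta_j=e^{-\lambda}$ with $|\lambda|\le1$, put $\lambda_j=\lambda$. Otherwise $|1-\zeta_j|\gtrsim1$, and we put $\lambda_j=1$. In both cases $|1-\zeta_j|\asymp|\lambda_j|$, and the $j$th factor is $(1+O(\omega))(1+\mathrm i\omega/\lambda_j)$. Reorder the roots by modulus. ∎

The next lemma is the only step in the bound on $Q$ that uses a non-quadratic loss. Write $H(\omega)=h(\omega)-\mu=-\mu F(\omega)$.

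**Lemma 6.** *For every $C_1$ there is $c=c(C_1,J,K,\rho)>0$ such that no frequencies $0<\omega_0<\omega_1\le c$ satisfy both of the following.*

*(i) On $[\omega_0/2,\omega_0]$, we have $0<|H|\le L/4$ and $-C_1\omega\le\arg H<0$.*

*(ii) We have $\arg H(\omega_1)=\pi/2$ and $\omega_1|H(\omega_1)|\le cL$.*

*Proof.* Suppose that such frequencies exist. We build a trajectory that does not converge.

*Step 1: the trajectory.* Let $\nu$ be the measure with density $1/(\omega_0\omega^2|H(\omega)|)$ on $[\omega_0/2,\omega_0]$ and an atom of mass $\nu_1$ at $\omega_1$. The sign of $\operatorname{Im}H$ differs between the band and the atom. Using (i), we can therefore choose $\nu_1>0$ so that

$$\int\omega\operatorname{Im}H\,d\nu=0,\qquad \int\omega|\operatorname{Im}H|\,d\nu=2\nu_1\omega_1|H(\omega_1)|\lesssim1.\tag{14}$$

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space. Take $\mathbf x_t(\omega)=e^{\mathrm i\omega t}$, with the corresponding query points $\mathbf y_s$ and vectors $\mathbf g_s=h\mathbf y_s$. Here $s=t+k/K$ labels local step $k$ of round $t$. These data satisfy the updates of Algorithm 1.

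Because $K\gamma h=O(\omega)$, the displacement after $k$ local steps is $e^{\mathrm i\omega t}(\mathrm i\omega k/K+O(\omega^2))$. The look-ahead is $e^{\mathrm i\omega t}O(\omega)$ and does not depend on $k$. Thus

$$\mathbf y_s(\omega)=e^{\mathrm i\omega s}\big(\chi(\omega)+O(\omega^2)\big),\qquad \chi(\omega)=1+O(\omega),\tag{15}$$

where $\chi$ does not depend on $s$.

*Step 2: the interpolation inequalities.* Put $\phi_s=\frac12\int\operatorname{Re}H\,|\mathbf y_s|^2d\nu$. Direct expansion gives

$$I(s,s')=\frac12\int\Big(\operatorname{Re}H-\frac{|H|^2}{L-\mu}\Big)|\mathbf y_s-\mathbf y_{s'}|^2d\nu-\int\operatorname{Im}H\,\operatorname{Im}(\bar{\mathbf y}_{s'}\mathbf y_s)\,d\nu.\tag{16}$$

Let $r=s-s'\ne0$ and $D=\min\{|r|,1/\omega_0\}$, so that $D\ge1/K$. On the band, the bracket is at least $|H|/4$. By (15), the band contributes to the first integral at least a constant times

$$\int_{\omega_0/2}^{\omega_0}\frac{|e^{\mathrm i\omega r}-1|^2}{\omega_0\omega^2}\,d\omega-O(\omega_0^2)\gtrsim D^2.$$

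At the atom, $|\mathbf y_s-\mathbf y_{s'}|\lesssim\omega_1D$. By (14) and (ii), its contribution is $O(\omega_1|H(\omega_1)|D^2/L)=O(cD^2)$.

For the second integral, suppose first that $|r|\le1/\omega_0$. By (15), $\operatorname{Im}(\bar{\mathbf y}_{s'}\mathbf y_s)=\omega r+O(\omega^2r^2)$. The linear term integrates to zero by (14), and the remainder is $O(\omega_1D^2)$. If $|r|>1/\omega_0$, the integral is $O(\int|\operatorname{Im}H|\,d\nu)=O(1/\omega_0)=O(\omega_0D^2)$.

All terms other than the band term are thus $O(cD^2)$. Hence $I(s,s')\ge0$ when $c$ is small.

*Step 3: starting at rest.* Replace $\mathbf x_t$ by $0$ for $t\le0$. In rounds $0,\dots,J$, choose any gradient vectors that produce $\mathbf x_1,\dots,\mathbf x_{J+1}$, and set $\phi_s=0$. Later rounds are unchanged. The values $I(s,s')$ remain bounded below, and can be negative only if $s$ or $s'$ is one of these finitely many early labels.

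Add an orthogonal component in $L^2([L/4,L/2])$. In it, run FedMIM on the quadratic with gradient $y(h)\mapsto hy(h)$, starting at rest from the constant function $\Lambda$. By the calculation in (16), this adds to $I(s,s')$ at least a fixed positive multiple of the squared distance between the new query points.

Since $\beta_1\ne-K$, induction shows that query $(t,k)$ in the new component is $\Lambda$ times a polynomial in $h$ of exact degree $Kt+k$. These queries are distinct and nonzero, and they tend to zero by the time constant. Each early query is therefore at positive distance from the set of all the others. For large $\Lambda$, all $I(s,s')$ are nonnegative.

*Step 4: the contradiction.* For any $T$, apply Lemma 1 in the finite-dimensional span of the first $T$ rounds. It gives a loss on which FedMIM reproduces those rounds. For this loss, $\|\mathbf x_0-\mathbf x_*\|\le\|\mathbf g_0\|/\mu$, which is independent of $T$. The time constant forces $\|\mathbf x_T-\mathbf x_{T-1}\|\to0$. But the first component of this difference has constant positive norm for $T\ge2$. ∎

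**Lemma 7.** *Let $n\ge3$, and suppose that $\ell:=|\lambda_3|$ is below a sufficiently small constant. Then $\{\lambda_1,\lambda_2\}$ is closed under conjugation, and*

$$\operatorname{Re}\lambda_j\lesssim|\lambda_j|^2\quad(j\ge3),\qquad \ell^2\gtrsim w.$$

*Proof.* Let $\theta$ be the continuous argument of $F$ with $\theta(0)=0$. By (13),

$$\theta(\omega)=\sum_j\theta_j(\omega)+O(\omega),\qquad \theta_j(\omega)=\int_0^\omega\frac{\operatorname{Re}\lambda_j}{|\lambda_j+\mathrm ix|^2}\,dx\ge0.$$

For $\omega\le|\lambda_j|/2$ we have $\theta_j(\omega)\asymp\omega\operatorname{Re}\lambda_j/|\lambda_j|^2$. Over any set of roots closed under conjugation, the $\theta_j$ sum to $\sum\arg(\lambda_j+\mathrm i\omega)$. If $n_0$ roots have modulus at most $\ell$, it follows that

$$\theta(10\ell)\ge n_0(\pi/2-0.11)-O(\ell).\tag{17}$$

*Step 1: the two slowest roots.* Since $n_0\ge3$, there is a first $\omega_\pi<10\ell$ with $\theta(\omega_\pi)=\pi$. There $h=\mu(1+|F|)$ is real and lies outside $[\mu,L]$. Hence $|F(\omega_\pi)|>\kappa-1$.

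Put $F_2(\omega)=(1+\mathrm i\omega/\lambda_1)(1+\mathrm i\omega/\lambda_2)$. On $[0,10\ell]$ we have $|F|\lesssim|F_2|$. If $|\lambda_2|=\ell$, then $|F(\omega_\pi)|\lesssim\ell\tau\le\ell\kappa$, which is impossible for small $\ell$. So $|\lambda_2|<\ell$, and $\{\lambda_1,\lambda_2\}$ is closed under conjugation.

Set $\omega_c=\sqrt{\kappa\lambda_1\lambda_2}\ge w$. Then

$$F_2(\omega)=1-\frac{\kappa\omega^2}{\omega_c^2}+\mathrm i\omega\Big(\frac1{\lambda_1}+\frac1{\lambda_2}\Big),\qquad 0<\frac1{\lambda_1}+\frac1{\lambda_2}\le2\tau\le2\kappa.\tag{18}$$

*Step 2: the other roots are lightly damped.* By (18), $|F|/\kappa\lesssim1/\kappa+\omega+\omega^2/\omega_c^2$ on $[0,10\ell]$. Evaluating at $\omega_\pi$, with $\kappa$ large and $\ell$ small, gives $\omega_c\lesssim\ell$.

Choose a small constant $c_1$ such that $\omega_0=c_1\omega_c$ satisfies $\omega_0\le\ell/2$ and $|F|\le\kappa/4$ on $[0,\omega_0]$. Then $\omega_0<\omega_\pi$, so $\theta<\pi$ on this interval.

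For $\kappa\ge8/c_1^2$ and $\omega\ge\omega_0/2$, equation (18) gives $\operatorname{Re}F_2\le-c_1^2\kappa/8$ and $0<\operatorname{Im}F_2\le2\kappa\omega$. Therefore

$$\pi-O(\omega)\le\theta_1(\omega)+\theta_2(\omega)<\pi.\tag{19}$$

Hence $\pi-O(\omega)\le\theta<\pi$ on $[\omega_0/2,\omega_0]$, and condition (i) of Lemma 6 holds. Also $\sum_{j\ge3}\theta_j(\omega_0)\lesssim\omega_0$, which gives $\operatorname{Re}\lambda_j\lesssim|\lambda_j|^2$ for $j\ge3$.

*Step 3: the lowest resonance.* For small $\ell$, the last bound shows that every $\lambda_j$ with $j\ge3$ and $|\lambda_j|<20\ell$ is non-real. Thus $n_0\ge4$, and (17) gives $\omega_1\in(\omega_\pi,10\ell)$ with $\theta(\omega_1)=3\pi/2$. Equivalently, $\arg H(\omega_1)=\pi/2$.

Roots of modulus at least $20\ell$ contribute $O(\ell)$ to $\theta(\omega_1)$. By (19),

$$\sum_{j\ge3,\ |\lambda_j|<20\ell}\arg(\lambda_j+\mathrm i\omega_1)=\frac\pi2+O(\ell).$$

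The sum has an even number of terms. If each were within $1/n$ of $\pm\pi/2$, the sum would be within $1$ of a multiple of $\pi$, which it is not. So one of these roots satisfies

$$|\lambda_j+\mathrm i\omega_1|\lesssim\operatorname{Re}\lambda_j\lesssim\ell^2.$$

Its factor in (13) is $O(\ell)$, while $|F_2(\omega_1)|\lesssim\kappa\ell^2/\omega_c^2$. Consequently,

$$\frac{\omega_1|H(\omega_1)|}L=\frac{\omega_1|F(\omega_1)|}\kappa\lesssim\frac{\ell^4}{\omega_c^2}.$$

By Lemma 6, the left side is bounded below by a constant. Hence $\ell^2\gtrsim\omega_c\ge w$. ∎

### D. Proof of Theorem IV.1

In the notation of Appendix B, define

$$V_t=Y_t+\frac{\eta c_0}2\|\mathbf u_t\|^2-\frac\eta2\sum_{j\ge1}c_jE_{j,t}+\frac wLR_t+\frac1{32}W_t.$$

By (3), (4) and (8), the third term has modulus $O(M^{-1})(Y_t+W_t+\frac wLR_t)$. Thus $V_t\ge Y_t/2$ when $M$ is large.

Apply $\Delta+\sigma/4$ to each term, using (5) and Lemma 4. The inner products with $\hat{\mathbf g}_t$ cancel by (6).The first two terms leave $-\frac\sigma4Y_t-\frac18W_t-\frac\eta8\|\hat{\mathbf g}_t\|^2$, together with the error in (5). The third leaves $O(\eta R_t+w\eta\|\hat{\mathbf g}_t\|^2)$, because $\sigma/(Mw)\lesssim w$. The fourth is controlled by (9), and the fifth contributes at most $\frac1{16}W_t-\frac1{32}W_{t-1}$. For $t\ge2$ we obtain

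$$\begin{aligned}\big(\Delta+\tfrac\sigma4\big)V_t\le{}&-\frac{Z_t}{16}-\frac{W_{t-1}}{32}-\frac{Mw^2}{4L}R_t\\&+O\Big(\eta R_t+\frac{W_t+W_{t-1}}M+(w+B^2w^2)Z_t+\Psi\Big).\end{aligned}$$

Recall that $\eta=4096w^2/L$. Choose $M$ large, and then choose $C$ large so that $Bw\le1/C$ is small. This gives

$$\big(\Delta+\tfrac\sigma4\big)V_t+\frac{Z_t}{32}\lesssim\Psi.\tag{20}$$

With $M$ fixed, $K\gamma L\le\eta L/\Pi(1)\lesssim w^{m+1}$. Hence $\Psi\lesssim w^{2m+2}G^2/L$.

It remains to bound $V_1$. Assumption 3 at $\mathbf x_*$ and $K\gamma L\le1$ show that the iterates of the first round have mean-square norm $O(\|\mathbf x_0\|^2+G^2/L^2)$. The coefficients defining $\mathbf u$ and $\mathbf q_j$ are $O(Lw^{-m-1})$. Since $w^{-2}\le\kappa$,

$$V_1\lesssim\kappa^{m+1}\big(L\|\mathbf x_0\|^2+G^2/L\big).$$

Iterating (20), with $1+\sigma/4\ge e^{2/\tau}$, proves the loss bound. Identical clients have $G=0$ and $B=1$, so the time constant is $\tau$.

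Finally, summing (20) shows that the long-run average of $Z_t$ is $O(\Psi)$. By (4), that of $\Gamma_t$ is $O(G^2+B^2\Psi/\eta)=O(G^2)$. The inertial term is common to all clients, so $\mathcal C_{t-1}\le(K\gamma)^2\Gamma_t$. Therefore $\overline{\mathcal C}\lesssim w^{2m+2}G^2/L^2$. ∎

### E. Proof of Theorem IV.2

We first show that

$$\kappa Q\gtrsim w^{m+1}.\tag{21}$$

This is immediate if $Q>1/2$. Otherwise apply Lemma 5. If $n=2$, or if $|\lambda_3|$ is at least the constant in Lemma 7, then $Q\gtrsim\tau^{-2}$, which suffices.

In the remaining case, Lemma 7 shows that each real root among $\lambda_3,\dots,\lambda_n$ is $\gtrsim1$. It also shows that each conjugate pair among them has product $\gtrsim w$. There are at most $\lfloor(n-2)/2\rfloor=m-1$ such pairs. Hence $Q\gtrsim\tau^{-2}w^{m-1}$, which is (21).

*Part (a).* Take $f_\pm(x)=\frac\mu2x^2\pm Gx$. The terms $\mathbf a_t$ and $\mathbf b_t$ cancel in the difference between the two clients. After $K$ steps, each local model is at distance $GQ/\mu$ from their mean. Thus $\mathcal C_t=(\kappa Q)^2G^2/L^2$, and (21) applies.

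*Part (b).* Take $f_\pm(x)=\phi(x)\pm Gx$, where $\phi(x)=Lx^2/2$ for $x\ge0$ and $\phi(x)=Lx^2/4$ for $x<0$. Let $\mathcal T$ be the one-round map without inertia. It is a contraction, and FedMIM started at its fixed point $x^\circ$ stays there. For $K\ge2$,

$$\mathcal T(0)=\frac{\gamma G}2\sum_{k<K}\big[(1-\gamma L)^k-(1-\gamma L/2)^k\big]\le-\frac{\gamma^2LG}4.$$

The map $x\mapsto x-\mathcal T(x)$ is $K\gamma L$-Lipschitz, so $|x^\circ|\ge\gamma G/(4K)$. Since $K\gamma\mu\ge Q$, the excess loss at $x^\circ$ is $\gtrsim(\kappa Q)^2G^2/L$.

*Part (c).* Write $p_0=p(\cdot,u_0)$. If all $\alpha_j\ge0$, differentiating (11) gives

$$\tfrac12p_0''(1)-p_0'(1)=1+\psi(u_0)\sum_j(j-1)\alpha_j+O(Q)\ge1-O(Q).$$

On the other hand, $|1-\zeta_j|\gtrsim1/\tau$, so the product formula for $p_0$ gives $|p_0'(1)|+|p_0''(1)|\lesssim Q\tau^2$. Hence $Q\gtrsim\tau^{-2}$, that is, $\kappa Q\gtrsim w^2$. Use this in place of (21) in parts (a) and (b). ∎
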